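# A complexity gap between large-update IPMs for linear optimization and convex quadratic SDO based on a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a large-update interior-point method has different worst-case complexities for linear optimization and for convex quadratic semidefinite optimization, although the known upper bounds coincide. For the trigonometric kernel function with parameter $p$, that bound is $O(pn^{(p+2)/(2p+2)}\log(n/\epsilon))$. For each large $n$ we construct one least-squares problem, with a single constraint, on which the method needs at least a constant times $n^{(p+2)/(2p+2)}\log(n/\epsilon)$ iterations for every $\epsilon\le1$. This holds for a fixed update parameter $\theta$, any threshold $O(n)$, $2\le p\le n^{1/4}$, and step sizes that are exact or satisfy a fixed Armijo condition. In contrast, for fixed $p$, exact line search and a sufficiently small constant threshold, every linear optimization problem is solved in at most $(2/\theta)\log(n/\epsilon)+2^nn^{O(1)}$ iterations, whatever its data.

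## 1. Introduction

Kernel functions give a common framework for interior-point methods (IPMs) in linear optimization (LO), semidefinite optimization (SDO) and convex quadratic SDO (CQSDO) [1-3]. The analysis for LO usually carries over to matrices with the same iteration bound. Equal upper bounds, however, do not show that the true worst cases are equal.

Trigonometric barrier terms go back to El Ghami et al. [4]. Bouafia et al. [5] proposed the kernel function

$$\psi(t)=\frac{t^2-1}{2}+\frac{4}{\pi p}\left(\tan^p\frac{\pi}{2t+2}-1\right),\qquad p\ge2,\tag{1}$$

for LO. Their method was extended to SDO by El Ghami [6] and to CQSDO by Xie, Luo and Hu [7]. In each case the large-update bound is

$$O\big(p\,n^{\gamma}\log(n/\epsilon)\big),\qquad \gamma:=\frac{p+2}{2p+2},\tag{2}$$

which becomes $O(\sqrt n\log n\log(n/\epsilon))$ for $p=\Theta(\log n)$.

The lower bounds known to us concern other IPMs, on LO problems and over a finite range of the barrier parameter. Todd and Ye [8] showed that long-step methods can need order $n^{1/3}$ iterations to reduce the duality gap by a constant factor. Deza et al. [9] bent the central path by repeating constraints, and Mut and Terlaky [10] used this device to reach every exponent below $1/2$ for a predictor-corrector method. Allamigeon et al. [11] obtained exponentially many iterations from exponentially long data. On the other hand, the central path of an LO problem is nearly straight outside a bounded range [12-14], and Kojima et al. [15] observed that local convergence can be worse in SDO than in LO.

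The purpose of this paper is to determine how far (2) can be improved. For fixed $\theta$ and a threshold $\tau=O(n)$, the answer depends on the problem class.

- For CQSDO, at most the factor $p$ can be removed, provided that $p\le n^{1/4}$ and the steps are exact or satisfy a fixed Armijo condition (Theorem 4.4). One problem of each order shows this for all accuracies at once. It has one constraint, and its quadratic operator is the identity.
- For LO with exact line search, the coefficient of $\log(1/\epsilon)$ can be reduced to $2/\theta$ when $\tau$ is a sufficiently small constant, at the price of an additive term independent of $\epsilon$ and the data (Theorem 4.9). For any $\tau=O(n)$, it is asymptotically $O(p\log(2+n/\tau))$ on problems with unique primal and dual solutions (Theorem 4.11).

To our knowledge, this is the first lower bound that attains the exponent in (2) with a line search, and the first separation of LO from CQSDO for a kernel-function method. The example uses the repetition idea of [9], and the LO analysis uses a decomposition of the central path from [14].

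## 2. Properties of the kernel (barrier) function

Write $\psi'(t)=t-\chi(t)/t$, and put $G(t):=-t\psi'(t)=\chi(t)-t^2$.

**Lemma 2.1:** One has $\chi>0$, $\chi(1)=1$, and

$$\frac p4\le-\frac{t\chi'(t)}{\chi(t)}\le p+1\quad(t>0),\qquad \chi(t)\le\frac4\pi t^{-p}\quad(t\le1).\tag{3}$$

*Proof.* Let $z=1/(t+1)$, $T=\tan(\pi z/2)$ and $\ell=4z(1-z)/\sin\pi z$. The classical inequalities $\pi z(1-z)\le\sin\pi z\le4z(1-z)$ give $1\le\ell\le4/\pi$. Differentiation with respect to $t$ gives

$$-tT'/T=\pi\ell/4,\qquad \chi=\ell T^p,\qquad t\ell'/\ell=(2z-1)+\pi z(1-z)\cot\pi z.$$

The last two terms have opposite signs and moduli at most 1. Hence $-t\chi'/\chi$ lies in $[\pi p/4-1,\,p+1]$, and $\pi p/4-1\ge p/4$. Finally, $-tT'/T\le1$ gives $T\le1/t$ for $t\le1$. ∎

**Lemma 2.2:** Let $\nu:=n^{-1/(2p+2)}$, so that $\nu/\sqrt n=n^{-\gamma}$.

(i) $G$ is decreasing, $\psi'(t)/t$ is increasing and less than 1, $\psi''\ge1$, and $(t-1)^2\le2\psi(t)\le\psi'(t)^2$. For $t\ge1$, one has $2\psi(t)\le t^2-1$ and $t-1\le\psi'(t)\le t$.

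(ii) For $t\le1$, one has $\chi(t)\ge t^{-p/4}$ and $\psi(t)\le2\chi(t)$. If $\chi(t)\ge4$, then $\chi(t)\le4(p+1)\psi(t)$. For all $t$, both $\chi(t)$ and $|G(t)|$ are at most $6p(1+\psi(t))$.

(iii) If $t\ge\nu$, then $G(t)\le2\nu\sqrt n$. If $-\psi'(t)\ge\lambda\sqrt n$ with $0<\lambda\le1$, then $t\le2\nu/\lambda$.

*Proof.* Part (i) follows from $\chi'<0$ and $\psi''=1+(\chi-t\chi')/t^2$. For $t\le1$, take $\chi$ as the variable of integration in $\psi(t)=\int_t^1(\chi(z)-z^2)\,dz/z$. By (3),

$$\frac{\chi(t)-1-\log\chi(t)}{p+1}\le\psi(t)\le\frac4p\chi(t).$$

Together with (3) and $t^2\le2+4\psi(t)$, this gives (ii). Part (iii) follows from the last inequality in (3) and $\nu^{-p}=\nu\sqrt n$. ∎

The next lemma is needed only for Theorem 4.11.

**Lemma 2.3:** Let $\alpha_0=c_0/p$, where $c_0>0$ is a sufficiently small absolute constant. Then, for all $t>0$,

$$\psi\Big(\sqrt{t^2+\alpha_0G(t)}\Big)\le(1-\alpha_0)\psi(t).$$

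*Proof.* Let $w=t^2\ne1$ and $w_+=w+\alpha_0G(t)$. The function $w\mapsto\psi(\sqrt w)$ is convex and vanishes at 1, and $G(t)/(1-w)\ge1$. So the claim holds whenever $w_+$ lies between $w$ and 1.

This is the case if $\chi(t)\le4$, since then $t\ge1/16$ and (3) gives $G(t)/(1-w)\le1+512(p+1)$. In the remaining case $\chi(t)>4$ and $w_+>1$, so

$$\psi(\sqrt{w_+})\le\alpha_0\chi(t)/2\le2\alpha_0(p+1)\psi(t)\le\psi(t)/2.\qquad∎$$

For $V\succ0$, let $\Psi(V):=\mathrm{Tr}\,\psi(V)$ and $\delta(V):=\frac12\|\psi'(V)\|$. Put $\bar v:=(1-\theta)^{-1/2}$. Since $\psi(\bar vt)\le\psi(t)+(\bar v^2-1)t^2/2$ and $t^2\le2+4\psi(t)$, there is a constant $c_1=c_1(\theta,\tau_0)\ge\tau_0$ such that

$$\Psi(V)\le\tau_0n\quad\Longrightarrow\quad\Psi(\bar vV)\le c_1n.\tag{4}$$

## 3. Kernel function based IPMs for CQSDO

### 3.1. The CQSDO problem and an example

The primal problem is

$$\min\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\}.$$

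Here $X$ has order $n$, the $A_i$ are linearly independent, and $\Omega(X)=\sum_{i=1}^qH_i^TXH_i$ is self-adjoint and positive semidefinite. The dual constraints are $\sum_iy_iA_i-\Omega(X)+S=C$ and $S\succeq0$.

Let $N:=n-2$, and let $E$ denote an identity matrix. Problem $(P_n)$ has $m=q=1$ and

$$\Omega(X)=X,\quad C=\mathrm{diag}(-2n,2n,0,\dots,0),\quad A_1=\sqrt N\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus(-E_N),\quad b_1=0.\tag{5}$$

It asks for the projection of $-C$ onto a hyperplane section of the semidefinite cone. Its data do not depend on any parameter of the algorithm.

### 3.2. The central path for the example

For real $r$ and $\xi$, put $x=\sqrt N\,\xi/2$ and

$$X=\begin{pmatrix}r+n&x\\x&r-n\end{pmatrix}\oplus\xi E_N,\qquad y=\xi,\qquad S=\begin{pmatrix}r-n&-x\\-x&r+n\end{pmatrix}\oplus2\xi E_N.\tag{6}$$

These triples satisfy the primal and dual equations, and

$$XS=\omega E_2\oplus2\xi^2E_N,\qquad\omega:=r^2-n^2-x^2.$$

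They are strictly feasible exactly when $r,\omega,\xi>0$. The $\mu$-center, defined by $XS=\mu E$, is given by $\omega=2\xi^2=\mu$.

Along the central path $x^2=N\mu/8$, whereas the determinant of the first block is only $\mu$. The path therefore stays close to a curved part of the boundary for all $\mu\le1$.

### 3.3. The search directions and step sizes

Let $P:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ be the Nesterov-Todd scaling matrix, $D:=P^{1/2}$, and $V:=D^{-1}XD^{-1}/\sqrt\mu$. The direction of [7] is the unique solution of

$$A_i\bullet\Delta X=0,\qquad\sum_i\Delta y_iA_i-\Omega(\Delta X)+\Delta S=0,\qquad\Delta X+P\Delta SP=-\sqrt\mu\,D\psi'(V)D.\tag{7}$$

**Algorithm 1**

**Step 0** Choose $\tau>0$, $0<\epsilon\le1$ and $0<\theta<1$. Set $\mu:=1$, and take a strictly feasible triple with $\Psi(V)<\tau$.

**Step 1** Stop if $n\mu<\epsilon$. Otherwise replace $\mu$ by $(1-\theta)\mu$.

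**Step 2** While $\Psi(V)>\tau$, solve (7) and take a strictly feasible step of size $\alpha\in(0,1]$. Then return to Step 1.

One pass through Steps 1 and 2 is an outer iteration. We count inner iterations, that is, solutions of (7).

Let $f(\alpha)$ be the change in $\Psi$ caused by a step, so that $f'(0)=-2\delta^2$. A run uses one of the following rules throughout.

**(LS)** Each step size minimizes $f$ over the strictly feasible $\alpha\in(0,1]$.

**(AR)** Each step size satisfies $f(\alpha)\le-2\sigma\alpha\delta^2$, where $\sigma\in(0,1)$ is fixed.

Rule (AR) allows any choice among the steps that pass the test. It covers backtracking and the Wolfe and Goldstein rules. For $\tau\ge1$ it also covers the default step size of [7], which satisfies $f(\alpha)\le-\alpha\delta^2$ by Lemma 4.2 there.

**Lemma 3.1:** At a strictly feasible point (6), one has $V=uE_2\oplus vE_N$, where $w:=u^2=\omega/\mu$ and $v^2=2\xi^2/\mu$. A step of size $\alpha$ leads to another point (6), with

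$$v_+=v-\tfrac12\alpha\psi'(v),\qquad w_+=w+\alpha G-\alpha^2\kappa.\tag{8}$$

Here $G:=G(u)$ and, with $R:=N\psi'(v)^2$,

$$\kappa=\frac{(\Delta x)^2-(\Delta r)^2}{\mu},\qquad(\Delta x)^2=\frac{\mu R}{32},\qquad\Delta r=\frac{\mu G/2+x\Delta x}{r}.\tag{9}$$

*Proof.* Every direction tangent to the family (6) satisfies the first two equations in (7).

On the first block, $S=\omega X^{-1}$ and $P=X/\sqrt\omega$. Differentiating $XS=\omega E$ and multiplying on the right by $S^{-1}$ gives

$$\Delta X+P\Delta SP=\frac{2r\Delta r-2x\Delta x}{\omega}\,X.$$

The right-hand side of the third equation in (7) is $-\psi'(u)X/u$. On this block the equation therefore reads $2r\Delta r-2x\Delta x=\mu G$. On the second block it reads $2\Delta\xi=-\xi\psi'(v)/v$.

These two conditions determine a tangent direction, which by uniqueness is the solution of (7). Substitution, with $x^2=N\mu v^2/8$, gives (8) and (9). ∎

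## 4. The analysis and complexity of the algorithms

In Sections 4.1-4.3 we run Algorithm 1 on $(P_n)$ from its 1-center, where $u=v=1$. We fix $\theta$, $\sigma$ and $\tau_0\ge1$, and assume

$$0<\tau\le\tau_0n,\qquad2\le p\le n^{1/4},\qquad n\text{ sufficiently large}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These constants, and the required size of $n$, may depend on $\theta,\sigma,\tau_0$ and on a number $a>1$ introduced below. They never depend on $p$, $\tau$, $\mu$ or $\epsilon$.

An update of $\mu$ multiplies $u$ and $v$ by $\bar v$, and neither rule increases $\Psi=2\psi(u)+N\psi(v)$. By (4) and Lemma 2.2, every iterate satisfies

$$v\asymp1,\qquad w\lesssim n,\qquad|G|\lesssim pn.\tag{10}$$

Since $r\ge n$, $\mu\le1$ and $x^2\le n^2/4$, it follows from (9) that

$$\frac R{64}-\frac{G^2}{2n^2}\le\kappa\le\frac R8.\tag{11}$$

Call an inner iteration *regular* if it starts at $v\ge a$. Then $\psi'(v)\asymp1$, so (10) and (11) give $\kappa\asymp R\asymp n$. As $w_+>0$, a regular iteration satisfies

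$$v-v_+\asymp\alpha\lesssim\Lambda,\qquad\text{where }\ \Lambda:=\frac{\max\{G,0\}}n+\frac u{\sqrt n}.\tag{12}$$

### 4.1. The effect of one step

**Lemma 4.1:** Under (AR), every iterate satisfies $u\lesssim1$. Every regular iteration satisfies

$$\kappa\alpha^2\le2(w-w_+)+O(\nu^2),\qquad\psi(u_+)\le\max\{\psi(u),O(\sqrt n)\}.$$

*Proof.* Let $g:=|\psi'(u)|$. Convexity gives $N\psi(v_+)\ge N\psi(v)-\alpha R/2$, and $2\delta^2\ge g^2$. Hence

$$2\psi(u_+)+\sigma\alpha g^2\le2\psi(u)+\alpha R/2.\tag{13}$$

Call the step *corrective* if $\sigma g^2\ge R$. For a corrective step, (13) gives $\psi(u_+)\le\psi(u)$ and $\alpha g^2\le4\psi(u)/\sigma$.

We first bound $u$, without assuming regularity. By (10) and (11),

$$w_+\le w+\alpha G+\alpha|G|/4-\alpha^2R/64.$$

Suppose $u<1$, so that $G\le g$ and $\psi(u)\le g$. A corrective step has $\alpha g\le4/\sigma$. Any other step has $g\le\sqrt{R/\sigma}$, so $\frac54\alpha g-\alpha^2R/64\le25/\sigma$. In both cases $w_+\lesssim1$. If $u\ge1$, then $w_+\le w$.

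Now suppose $u\ge\max\{v,2\}$, and note that $v_+^2\ge v^2(1-\alpha\psi'(v)/v)$.

- If $\psi'(v)/v\le1/2$, then $|G|\ge3w/4$ gives $w_+\le(1-\alpha/2)w$.
- Otherwise $\psi'(v)>1/2$ and $\kappa>0$, so $w_+\le w(1-\alpha\psi'(u)/u)\le w(1-\alpha\psi'(v)/v)$.

In both cases $u_+/v_+\le u/v$. Thus each step either ends with $u\lesssim1$ or does not increase $u/v$. Updates preserve this ratio and $v\asymp1$, so $u\lesssim1$ throughout.

Next let the step be regular. We have $\kappa\alpha^2=w-w_++\alpha G$. If $u\ge\nu$, or if $u<\nu$ and the step is not corrective, then $G\le O(\nu\sqrt n)$. Consequently $\alpha G\le\kappa\alpha^2/2+O(\nu^2)$.

If $u<\nu$ and the step is corrective, then $g\ge1$ and $\psi(u)\le2\chi(u)=2u(g+u)\le4ug$. Hence $\alpha G=\alpha ug\le16\nu^2/\sigma$. This proves the first inequality.

The second inequality is already known for corrective steps. For the others, $g\lesssim\sqrt n$ and $u\lesssim1$ give $\psi(u)\lesssim\sqrt n$ and, by (12), $\alpha\lesssim1/\sqrt n$. Now apply (13). ∎

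**Lemma 4.2:** There is a constant $\eta>0$ with the following property. Under (LS), a regular iteration with $\Lambda\le\eta$ ends with $u_+<1<v_+$ and $G_+:=G(u_+)\lesssim\sqrt{pn}$. Moreover, the numbers

$$F:=2\kappa\alpha-G,\qquad M:=\tfrac N2\psi'(v)\psi'(v_+)$$

satisfy $F>0$, $M\asymp n$ and

$$G_+F=w_+M,\qquad F^2=G^2+4\kappa(w-w_+).\tag{14}$$

*Proof.* For small $\eta$, (12) gives $\alpha<1$ and $v_+\ge(1+a)/2$. Hence $M\asymp n$, with constants independent of $\eta$. The condition $f'(\alpha)=0$ reads

$$\frac{\psi'(u_+)}{u_+}\,(G-2\kappa\alpha)=M.$$

If $u_+>1$, the first factor lies in $(0,1)$, so $G>M$. This contradicts $G\le\eta n$ when $\eta$ is small. Thus $u_+<1$, $F>0$, and the first identity in (14) holds. The second follows from (8).

If $w\ge(1+1/p)w_+$, then $F^2\ge4\kappa w_+/p$, so $G_+\lesssim\sqrt{pn}$. Otherwise (3) gives $\chi(u)\ge\chi(u_+)/3$, and hence $G\ge G_+/3-3/2$. Also $F^2\ge G^2-4\kappa$. If $G_+$ exceeds a large multiple of $\sqrt n$, these inequalities give $F\ge G_+/8$, and then $G_+^2\le8M$. So $G_+\lesssim\sqrt n$ in this case. ∎

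### 4.2. The progress within an outer iteration

**Lemma 4.3:** Consider $K$ consecutive regular iterations within one outer iteration, under either rule. Index the iterates by $0,\dots,K$, and suppose $\Lambda_0\le\eta$. Then

$$v_0-v_K\lesssim\Lambda_0+n^{-1/9}+Kn^{-\gamma}.\tag{15}$$

*Proof.* By (12), it suffices to bound the sum of the step sizes.

Under (AR), summing the first inequality of Lemma 4.1 gives $n\sum\alpha_k^2\lesssim1+K\nu^2$. By the Cauchy-Schwarz inequality,

$$\sum\alpha_k\lesssim\sqrt{K/n}+Kn^{-\gamma}\lesssim n^{\gamma-1}+Kn^{-\gamma}.$$

Since $\gamma\le2/3$, this proves (15).

Under (LS), Lemma 4.2 applies inductively to every step. For $k\ge1$ it gives $u_k<1$ and $\Lambda_k\lesssim\sqrt{p/n}$. The numbers $M_k$ decrease, because the $v_k$ decrease and exceed 1. For $1\le k\le K$, define

$$Y_k:=\max\{G_k,F_{k-1}\},\qquad Z_k:=Y_k/u_k.$$

We claim that

$$Z_{k+1}\le Z_k\exp\big(-|\log(u_{k+1}/u_k)|\big).\tag{16}$$

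If $u_{k+1}\ge u_k$, then $G_{k+1}\le G_k$ and, by (14), $F_k\le G_k$. So $Y_{k+1}\le Y_k$, which gives (16).

If $u_{k+1}<u_k$, then both $G_{k+1}$ and $F_k$ are at least $G_k$, and their product is $w_{k+1}M_k$. Hence

$$Y_{k+1}\le\frac{w_{k+1}M_k}{G_k}\le\frac{w_{k+1}}{w_k}\,F_{k-1}\le\frac{w_{k+1}}{w_k}\,Y_k,$$

which again gives (16).

By (14), $Z_k\ge\sqrt{M_{k-1}}\gtrsim\sqrt n$. On the other hand $Y_1\lesssim pn$ and $u_1^{-1/2}\le\chi(u_1)\lesssim n$, so $Z_1\lesssim n^4$. Thus (16) shows that $|\log(u_{k+1}/u_k)|>1/p$ for at most $O(p\log n)$ indices $k\ge1$. The corresponding step sizes add up to $O(p^{3/2}n^{-1/2}\log n)=O(n^{-1/9})$.

Consider any other $k\ge1$, and put $g_k:=G_k/u_k$. Then $u_{k+1}\asymp u_k$. Since $g_k+1\asymp\chi(u_k)/u_k$, (3) also gives $g_{k+1}+1\asymp g_k+1$. The identities (14) become

$$g_{k+1}\cdot(F_k/u_k)\asymp n,\qquad(F_k/u_k)^2=g_k^2+O(n).$$

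If $g_k$ exceeded a large multiple of $\sqrt n$, both factors in the first relation would be $\gtrsim g_k$, which is impossible. Hence $g_k\lesssim\sqrt n$. It follows that $F_k/u_k\lesssim\sqrt n$, and so $g_{k+1}\gtrsim\sqrt n$.

Lemma 2.2(iii) now yields $u_k\lesssim\nu$. Therefore $\alpha_k\lesssim\Lambda_k\lesssim\nu/\sqrt n=n^{-\gamma}$. Adding $\alpha_0\lesssim\Lambda_0$ completes the proof. ∎

### 4.3. The lower bound for CQSDO

**Theorem 4.4:** Fix $\theta,\sigma\in(0,1)$ and $\tau_0\ge1$. There are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $2\le p\le n^{1/4}$, $0<\tau\le\tau_0n$ and $0<\epsilon\le1$. Started at the 1-center of $(P_n)$, under (LS) or (AR), Algorithm 1 performs at least

$$c\,n^{(p+2)/(2p+2)}\log(n/\epsilon)$$

inner iterations.

*Proof.* We may assume that the run terminates. Its number $J$ of outer iterations then satisfies $2J\log\bar v>\log(n/\epsilon)$. We distinguish two cases by means of a small constant $\eta_1\in(0,1)$, which is chosen in the first case.

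*Case 1: $\tau\le\eta_1n$.* Put $d=(\bar v-1)/4$ and $a=1+2d$. Whenever $\Psi\le\tau$, we have $|v-1|\le2\sqrt{\eta_1}$. For small $\eta_1$, each outer iteration therefore begins, after the update, at $v_0\ge1+3d$, and it cannot end while $v\ge a$.

Before the update, $2\psi(u_0/\bar v)\le\tau$. This gives $u_0\le\bar v(1+\sqrt\tau)$. If $u_0<1$, convexity also gives

$$\tau/2\ge\psi(u_0/\bar v)\ge(1-1/\bar v)G_0\ge\theta G_0/2.$$

Hence $\Lambda_0\lesssim\sqrt{\eta_1}+n^{-1/2}$.

Apply Lemma 4.3 up to the first index $K$ with $v_K<a$. The left side of (15) exceeds $d$. Choose $\eta_1$ so small that, for large $n$, we have $\Lambda_0\le\eta$ and the first two terms on the right contribute at most $d/2$. Then $K\gtrsim n^\gamma$ in every outer iteration.

*Case 2: $\tau>\eta_1n$.* Put $a=\sqrt{1+\eta_1}$. We show by induction that every iterate satisfies $v\ge1$, $\psi(u)\le n^{2/3}$ and, under (LS), $u\le v$. These properties hold initially. Together with (10) and Lemma 4.1, they give $u\lesssim1$ under both rules, and Lemma 2.2(ii) then gives $\Lambda\lesssim n^{-1/12}$.

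An update preserves the properties, since it either lowers $\psi(u)$ or ends with $1<u\lesssim1$. An inner iteration is performed only if $N\psi(v)>\eta_1n/2$, which forces $v\ge a$. It is therefore regular, and (12) gives $v_+\ge1$. The remaining properties follow from Lemma 4.1, or from Lemma 4.2 and $\psi(u_+)\le2\chi(u_+)\lesssim\sqrt{pn}\le n^{5/8}$.

Let outer iteration $j$ contain $K_j$ inner iterations. As $v\ge1$, Lemma 4.3 shows that these iterations reduce $\log v$ by $O(n^{-1/12}+K_jn^{-\gamma})$. Each update raises $\log v$ by $\log\bar v$, and the final value of $v$ is bounded. Hence

$$J\log\bar v-O(1)\lesssim Jn^{-1/12}+n^{-\gamma}\sum_jK_j.$$

Since $J\gtrsim\log n$, this gives $\sum_jK_j\gtrsim n^\gamma J$ for large $n$. ∎

The upper bound (2) is proved in [7, (22)] for the default step size and $\tau\ge1$. It also holds under (LS), which decreases $\Psi$ at least as much in each step.

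**Corollary 4.5:** Let $p$ and $\theta$ be fixed, and let $1\le\tau=O(n)$. With the default step size or with (LS), the worst-case number of iterations for CQSDO is $\Theta(n^\gamma\log(n/\epsilon))$, uniformly in $\epsilon\le1$. For $p=\Theta(\log n)$, the bound $O(\sqrt n\log n\log(n/\epsilon))$ can be improved by at most the factor $\log n$.

**Remark 4.6:** Theorem 4.4 also holds for the linear SDO problem

$$\min\{X_{22}:\ X_{11}=1,\ X_{ii}=\sqrt{2/N}\,X_{12}\ (i\ge3),\ X\succeq0\}.$$

Replace (6) by

$$X=\begin{pmatrix}1&x\\x&r\end{pmatrix}\oplus\xi E_N,\qquad S=\begin{pmatrix}r&-x\\-x&1\end{pmatrix}\oplus\xi E_N,\qquad x=\sqrt{N/2}\,\xi.$$

The computation in Lemma 3.1 gives (8) with $\kappa=R/8$, so (11) holds and the rest of the proof is unchanged.

The proof uses the kernel only through Lemma 2.1. It therefore applies also to the self-regular kernel of [1] with $\chi(t)=t^{-p}$.

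### 4.4. The upper bounds for LO

Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$ with $n\ge2$ variables, $A$ of full row rank, and strictly feasible primal and dual problems. Operations on vectors are componentwise. We write $e$ for the all-one vector and $e_B$ for the indicator vector of $B$.

Now $v=\sqrt{xs/\mu}$. The scaled directions $d_x$ and $d_s$ are the orthogonal projections of $-\psi'(v)$ onto

$$L:=\{\sqrt{s/x}\,z:Az=0\}$$

and onto $L^\perp$. A step gives $v_+^2=(v+\alpha d_x)(v+\alpha d_s)$, and it is strictly feasible when both factors are positive.

Let $(x(\mu),s(\mu))$ be the central path, and consider an update from $\mu$ to $\mu_+=(1-\theta)\mu$. For a partition $(B,\bar B)$ of the indices, define

$$t_i:=\log\frac{x_i(\mu_+)}{x_i(\mu)}\quad(i\in B),\qquad t_i:=\log\frac{s_i(\mu_+)}{s_i(\mu)}\quad(i\in\bar B).$$

Call the update *straight* if $\|t\|^2\le\tau$ for some partition.

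**Lemma 4.7:** The number of updates that are not straight is at most

$$n2^{n+2}\left(1+\frac{\theta n\log4n}{(1-\theta)\tau}\right).$$

*Proof.* We first recall the decomposition of [14]. Let $m_i(g)$ be the maximum of $x_i$ over the feasible $x$ whose objective value is within $g$ of the optimum. Any such $x$ with $g=n\mu$ satisfies $x^Ts(\mu)\le2n\mu$. Hence

$$m_i(n\mu)/(2n)\le x_i(\mu)\le m_i(n\mu).$$

The function $m_i$ is the value of a parametric LO problem with $n+1$ variables. It is nonnegative, nondecreasing and concave, with at most $2^{n+1}$ linear pieces. Each piece has the form $\beta_0+\beta_1g$ with $\beta_0,\beta_1\ge0$. Cut it where the two terms are equal. On each resulting interval, $m_i(g)$ or $m_i(g)/g$ varies by a factor of at most 2.

The common refinement divides the $\mu$-axis into at most $n2^{n+2}$ intervals. On each of them there is a partition such that $x_i(\mu)$ for $i\in B$, and $s_i(\mu)$ for $i\in\bar B$, vary by a factor of at most $4n$.

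Consider an update inside one such interval. The vectors $x(\mu_+)-x(\mu)$ and $s(\mu_+)-s(\mu)$ are orthogonal, and therefore

$$0=\sum_i\big[(\exp(t_i)-1)+(1-\theta)(\exp(-t_i)-1)\big]\ge\theta\sum_it_i+(1-\theta)\|t\|^2.$$

Over the updates in the interval, the quantities $-\sum_it_i$ telescope to at most $n\log4n$. This bounds the number of them with $\|t\|^2>\tau$. At most $n2^{n+2}$ further updates cross an endpoint of an interval. ∎

**Lemma 4.8:** There is $\tau_1=\tau_1(p,\theta)\in(0,1)$ such that, for $\tau\le\tau_1$ and under (LS), every straight update is followed by at most two inner iterations.

*Proof.* Put $\zeta=\sqrt\tau$. In this proof, $O(\zeta)$ denotes a vector whose Euclidean norm is at most $\zeta$ times a constant depending only on $p$ and $\theta$.

Before the update, $\tilde v:=\sqrt{xs/\mu}=e+O(\zeta)$. Let $\hat x=x/x(\mu)$ and $\hat s=s/s(\mu)$. Then $\hat x\hat s=\tilde v^2$ and $(\hat x-e)^T(\hat s-e)=0$. These identities give $\|\sqrt{\hat x}-\sqrt{\hat s}\|=\|\tilde v-e\|$. Hence $\sqrt{\hat x/\hat s}$ and its reciprocal both equal $e+O(\zeta)$.

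Since the update is straight,

$$\sqrt{\frac sx}\;\frac{x(\mu_+)-x(\mu)}{\sqrt\mu}=\sqrt{\frac{\hat s}{\hat x}}\left(\frac{x(\mu_+)}{x(\mu)}-e\right)=-\theta e_{\bar B}+O(\zeta),$$

and this vector lies in $L$. In the same way, $L^\perp$ contains a vector $-\theta e_B+O(\zeta)$. So the projection of $e$ onto $L$ is $e_{\bar B}+O(\zeta)$.

After the update, $v=\bar ve+O(\zeta)$. Therefore

$$d_x=-\psi'(\bar v)e_{\bar B}+O(\zeta),\qquad d_s=-\psi'(\bar v)e_B+O(\zeta).$$

Take $\alpha=(\bar v^2-1)/(\bar v\psi'(\bar v))$, which lies in $(0,1]$ because $\chi(\bar v)\le1$. Then

$$v+\alpha d_x=\bar ve_B+\bar v^{-1}e_{\bar B}+O(\zeta),\qquad v+\alpha d_s=\bar v^{-1}e_B+\bar ve_{\bar B}+O(\zeta).$$

For small $\tau$ this step is strictly feasible, and it gives $v_+^2=e+O(\zeta)$. The exact step does at least as well, so it ends with $\Psi=O(\tau)$.

If a second iteration is needed, it starts at $v=e+O(\zeta)$, where $d_x,d_s=O(\zeta)$. The step size $\alpha=2/\psi''(1)\le1$ is strictly feasible, and Taylor expansion gives

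$$v_+^2=v^2-\alpha v\psi'(v)+\alpha^2d_xd_s=e+O(\zeta^2).$$

The exact step thus ends with $\Psi=O(\tau^2)$, which is at most $\tau$ when $\tau_1$ is small. ∎

**Theorem 4.9:** Fix $p\ge2$, $\theta\in(0,1)$ and $0<\tau\le\tau_1(p,\theta)$. Under (LS), Algorithm 1 solves every LO problem with $n\ge2$ variables, from any starting point allowed in Step 0, in at most

$$\frac2\theta\log\frac n\epsilon+2^nn^{O(1)}$$

inner iterations. The constant in the exponent depends only on $p$, $\theta$ and $\tau$.

*Proof.* There are at most $1+\theta^{-1}\log(n/\epsilon)$ updates. By Lemmas 4.7 and 4.8, it suffices to show that any outer iteration has $n^{O(1)}$ inner iterations.

By (4) and Lemma 2.2, the numbers $v_i$, $1/v_i$, $\|d_x\|$ and $\|d_s\|$ are at most $n^{O(1)}$. Hence $|f''|\le n^{O(1)}$ on an interval of feasible step sizes of length $n^{-O(1)}$. Since $f'(0)=-2\delta^2\le-\Psi<-\tau$, each exact step lowers $\Psi$ by at least $n^{-O(1)}$. The claim follows from (4). ∎

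Combining Theorems 4.4 and 4.9 separates the two classes.

**Corollary 4.10:** Fix $p$, $\theta$ and $\tau\le\tau_1(p,\theta)$. Let $K_{\rm LO}(n,\epsilon)$ and $K_{\rm CQSDO}(n,\epsilon)$ be the worst-case iteration counts under (LS), taken over all problems of order $n$ and all allowed starting points. There is $c>0$ such that, for all large $n$,

$$\limsup_{\epsilon\to0}\frac{K_{\rm LO}(n,\epsilon)}{\log(1/\epsilon)}\le\frac2\theta,\qquad\liminf_{\epsilon\to0}\frac{K_{\rm CQSDO}(n,\epsilon)}{\log(1/\epsilon)}\ge c\,n^{(p+2)/(2p+2)}.$$

For larger thresholds, including $\tau=n$, we have the following result.

**Theorem 4.11:** Suppose that an LO problem and its dual have unique optimal solutions, and let $0<\tau\le\tau_0n$. Under (LS), every outer iteration with sufficiently small $\mu$ has $O(p\log(2+n/\tau))$ inner iterations. The implied constant depends only on $\theta$ and $\tau_0$, while the required size of $\mu$ may depend on the problem.

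*Proof.* The optimal pair is strictly complementary. If $B$ is the support of the primal solution, uniqueness shows that $A_B$ is square and nonsingular.

By (4), the vectors $v$, $1/v$, $d_x$ and $d_s$ stay bounded as $\mu\to0$. The duality gap tends to zero, so the iterates converge to the optimal pair. With $W=\mathrm{diag}\sqrt{x/s}$, we obtain $W_B^{-1}\to0$ and $W_{\bar B}\to0$. Moreover,

$$(d_x)_B=-W_B^{-1}A_B^{-1}A_{\bar B}W_{\bar B}(d_x)_{\bar B},\qquad(d_s)_{\bar B}=W_{\bar B}A_{\bar B}^TA_B^{-T}W_B^{-1}(d_s)_B.$$

Hence $d_xd_s\to0$, and $v_+^2=v^2+\alpha G(v)+o(1)$ uniformly for $\alpha\in[0,1]$.

For such $\alpha$ we have $v^2+\alpha G(v)\ge\min\{v^2,e\}$. So the step size $\alpha_0$ of Lemma 2.3 is strictly feasible for small $\mu$. As $\Psi>\tau$, that lemma gives

$$\Psi_+\le(1-\alpha_0)\Psi+o(1)\le(1-\alpha_0/2)\Psi.$$

The result follows from (4). ∎

## 5. Conclusions

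In this paper, we have shown that the large-update bound of [7] for CQSDO is sharp up to the factor $p$, for $p\le n^{1/4}$ and exact or Armijo step sizes. One least-squares problem of each order, with a single constraint, requires the full product $n^{(p+2)/(2p+2)}\log(n/\epsilon)$ at every accuracy. For LO with exact line search and a small constant threshold, the same expression is not sharp: all but a data-independent number of updates cost at most two iterations.

The additive term in Theorem 4.9 is exponential in $n$, so the uniform separation is proved only at very high accuracy. We have not determined whether the factor $p$ is necessary, and the lower bound does not cover arbitrary descent steps. The high-accuracy cost for degenerate LO with a large threshold, and for convex quadratic optimization over the orthant, is also left open.

## References

[1] Peng J, Roos C and Terlaky T 2002 *Mathematical Programming* **93** 129-171

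[2] Bai Y Q, El Ghami M and Roos C 2004 *SIAM Journal on Optimization* **15** 101-128

[3] Wang G Q and Zhu D T 2011 *Numerical Algorithms* **57** 537-558

[4] El Ghami M, Guennoun Z A, Bouali S and Steihaug T 2012 *Journal of Computational and Applied Mathematics* **236** 3613-3623

[5] Bouafia M, Benterki D and Yassine A 2016 *Journal of Optimization Theory and Applications* **170** 528-545

[6] El Ghami M 2017 *International Journal of Pure and Applied Mathematics* **114** 797-818

[7] Xie P, Luo K and Hu L, A generalization of IPMs for linear optimization to convex quadratic SDO based on a trigonometric kernel function

[8] Todd M J and Ye Y 1996 *Annals of Operations Research* **62** 233-252

[9] Deza A, Nematollahi E and Terlaky T 2008 *Mathematical Programming* **113** 1-14

[10] Mut M and Terlaky T 2014 A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes, *Optimization Online* 4494

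[11] Allamigeon X, Benchimol P, Gaubert S and Joswig M 2018 *SIAM Journal on Applied Algebra and Geometry* **2** 140-178

[12] Vavasis S A and Ye Y 1996 *Mathematical Programming* **74** 79-120

[13] Monteiro R D C and Tsuchiya T 2008 *Mathematical Programming* **115** 105-149

[14] Allamigeon X, Dadush D, Loho G, Natura B and Végh L A 2022 Interior point methods are not worse than simplex, *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* 267-277

[15] Kojima M, Shida M and Shindoh S 1998 *Mathematical Programming* **80** 129-160
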